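# Nonparametric Demand with Many Endogenous Prices and Logarithmically Many Instruments

Claude

*Autonomous unpublished manuscript*

We study a nonparametric structural equation with $K$ endogenous regressors and $L$ instruments, where $L$ may be far below $K$. The structural function is restricted only by a bound on the sum of its absolute partial derivatives. In demand models this bound follows from homogeneity, gross substitution, noninferiority and a bounded own-price elasticity. Suppose the regressors are a bi-Lipschitz function of a linear index of full-support instruments and independent light-tailed shocks, with bounded total shock loadings and nonvanishing characteristic functions. We prove that the nonparametric identified set shrinks to a point in mean square if and only if its linear counterpart does. With random normal instrument loadings, $L/\log K\to\infty$ suffices. With purely idiosyncratic shocks, it is necessary. For jointly normal regressors and instruments with arbitrary covariance, a linear compatibility condition implies a nonparametric stability inequality that does not involve $K$. In the normal design with random loadings, a convex $l_1$-constrained GMM estimator is consistent when $\log K=o(L)$ and $\log L=o(\log n)$.

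**Keywords** Compatibility condition; Demand; Endogeneity; High-dimensional; Order condition; Partial identification.

**JEL Classification** C14; C26; C55.

## 1. INTRODUCTION

Instruments are usually scarcer than endogenous variables. The demand for one of $K$ differentiated goods depends on $K$ prices, all of them set in equilibrium, while the observed cost shifters may be a short list of wages and input prices. The researcher then faces too many parameters (Ackerberg et al., 2007) with too few instruments. The usual remedy is a tight functional form.

Shi (2016) offers a different remedy. He observes that economic theory often suggests approximately sparse coefficients, and he shows that the GMM-Lasso of Caner (2009) exploits this when a compatibility constant of the instruments is not too small. His equation is linear, sparsity is an assumption, and the order condition $K\le L$ is maintained. He leaves nonlinear models for future work. We ask how much of this structure is needed if one starts from the economic restrictions themselves.

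For linear models the theory has since advanced considerably. Gold et al. (2020) and Belloni et al. (2022) develop inference with many endogenous regressors. Gautier and Rose (2021) and Pfister and Peters (2022) show that exact sparsity can identify a linear equation with fewer instruments than regressors. Chernozhukov et al. (2019) bring approximate sparsity to demand with many prices.

The nonparametric literature relies on completeness (Newey and Powell, 2003). Its primitive conditions, such as those of D'Haultfœuille (2011) for location models, let the instruments move the regressors in every direction. Berry and Haile (2014) identify demand under completeness, and Compiani (2022) estimates it with a small number of goods. Berry and Haile (2024) and Borusyak et al. (2025) weaken the requirements on other instruments but retain those for prices. Monardo (2026) reduces the number of sieve terms by pooling competitors. Caetano and Escanciano (2021) economize on instruments by using covariates that enter separably. Santos (2012) and Freyberger and Horowitz (2015) study partial identification without completeness. To our knowledge, none of this work shows that a nonparametric identified set becomes small while $L/K\to0$.

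In this article the structural function is unknown, and we only bound the sum of its absolute elasticities. We obtain three results.

1. In an index model with independent light-tailed shocks and full-support instruments, linear and nonparametric identification are asymptotically equivalent (Theorem 9). The number of instruments required is then governed by $\log K$, not $K$ (Corollary 10).
2. Under joint normality, the largest loss from replacing one set of instruments by another is attained by a *linear* structural function. A compatibility condition of Shi's type therefore controls the whole nonparametric problem (Theorem 12).
3. Under joint normality, compatibility and a bound on the first-stage coefficients, a constrained GMM-Lasso on a polynomial sieve estimates the structural function, even with $K\gg n\gg L$ (Theorem 14 and Corollary 15).

Identification here means that the identified set has a vanishing mean-square radius. It is generally not a singleton. The rates are logarithmic, and Section 4 shows that this is unavoidable for the identified set.

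Several tools are borrowed. That a sup-norm Lipschitz function of independent variables depends essentially on few of them is due to Austin (2016), following Friedgut (1998). Our polynomial approximation combines their use of hypercontractivity with the active-subspace bound of Constantine et al. (2014). Eskenazis and Ivanisvili (2022) and Bizeul and Klartag (2025) study related problems with exogenous regressors. The Gaussian interpolation goes back to Slepian (1962).

Section 2 introduces the model and the estimator. Section 3 states the conditions and results, and Section 4 gives two examples. The Appendix contains the remaining proofs.

## 2. SETTING AND ESTIMATION

We observe $n$ i.i.d. copies of $(y,x,z)$, where $x\in\mathbb R^K$ is endogenous and $z\in\mathbb R^L$ collects the instruments. We write $\|\cdot\|_q$ for vector norms and $\|f\|=(\mathbb Ef^2)^{1/2}$ for random variables. Let

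$$\mathcal G:=\{f:\mathbb R^K\to\mathbb R:\ |f(x)-f(x')|\le\|x-x'\|_\infty\ \text{ for all }x,x'\}.$$

A differentiable $f$ belongs to $\mathcal G$ exactly when $\sum_k|\partial_kf|\le1$ everywhere.

**Assumption 1.** $y=g(x)+\epsilon$, where $g\in\mathcal G$ and $\mathbb E[\epsilon|z]=0$.

**Remark 2.** Let $y$ be the log quantity of good 1 and $x$ the vector of log prices, with income held fixed. Homogeneity of degree zero makes the price elasticities and the income elasticity sum to zero. Suppose the other goods are gross substitutes and good 1 is not inferior. Then the cross-price elasticities are nonnegative and sum to at most the absolute own-price elasticity. If the latter is bounded by $\bar e$, then $g\in\mathcal G$ after dividing $y$ by $2\bar e$. The bound does not depend on $K$. No coefficient is assumed to vanish, and no additivity or symmetry is imposed.

Our estimator uses polynomials of degree at most $d$. Let $P_\beta(x)$ and $h_\gamma(z)$ be such polynomials, with monomial coefficient vectors $\beta$ and $\gamma$. Set $B=n^{1/24}$ and

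$$Q_n(\beta):=\max_{\|\gamma\|_1\le B^2}\frac1n\sum_{i=1}^n\left[2h_\gamma(z_i)\{y_i-P_\beta(x_i)\}-h_\gamma(z_i)^2\right].$$

Without the bound on $\gamma$, $nQ_n$ is the two-stage least squares criterion. The variational form follows Dikkala et al. (2020).

Two further statistics impose the elasticity bound. For $v\in\mathbb R^K$ let $\|v\|_{(n)}^2:=n^{-1}\sum_i(v'x_i)^2$. Define the smoothed gradient

$$\widehat G_\beta(x):=\frac1n\sum_{j=1}^n\nabla P_\beta\Big(\frac{x+\sqrt3\,x_j}{2}\Big),$$

and let

$$V_n(\beta):=\frac1n\sum_{i=1}^n\|\nabla P_\beta(x_i)\|_{(n)}^2,\qquad S_n(\beta)^2:=\frac1n\sum_{i=1}^n\min_{\|b\|_1\le1}\|\widehat G_\beta(x_i)-b\|_{(n)}^2 .$$

The estimator is $\widehat g:=P_{\widehat\beta}$, where $\widehat\beta$ solves

$$\min_\beta Q_n(\beta)\quad\text{subject to}\quad\|\beta\|_1\le B,\quad V_n(\beta)\le2,\quad S_n(\beta)\le2^{2-d}.\tag{1}$$

This is a convex program in at most $(K+1)^d$ unknowns, and $\beta=0$ is feasible. The constants are chosen for the proof and are not a recommendation for practice.

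## 3. THEORETICAL ANALYSIS

### 3.1. Sparsity and Relevance of Instruments

Write $Tf:=\mathbb E[f(x)|z]$. The identified set consists of the $\tilde g\in\mathcal G$ with $T\tilde g=\mathbb E[y|z]$. We measure its size by

$$D:=\sup\{\|f(x)\|:\ f\in\mathcal G,\ Tf=0\}.$$

Every member of the identified set is within $2D$ of $g$. Conversely, if $f\in\mathcal G$ and $Tf=0$, no amount of data distinguishes $g=f$ from $g=-f$.

We consider two designs. The first allows nonnormal shocks and an unknown nonlinear first stage.

**Assumption 3.** For a constant $\kappa\ge1$, we have $x=F(\Pi z+\Lambda u)$, where:

(a) $u$ is a finite vector of independent shocks with zero mean and unit variance, independent of $z$;

(b) each row of $\Lambda$ has $l_1$-norm at most $\kappa$;

(c) $\kappa^{-1}\|s-s'\|_\infty\le\|F(s)-F(s')\|_\infty\le\kappa\|s-s'\|_\infty$ for all $s,s'\in\mathbb R^K$.

Condition (b) bounds each price's total exposure to unobserved shocks. It permits common factors, group effects and spillovers. The shocks may be arbitrarily related to $\epsilon$. Define

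$$D_0:=\max\{\|\Lambda'b\|_2:\ \|b\|_1\le1,\ \Pi'b=0\}.$$

When $F$ is the identity and $z$ has full support, $D_0$ is the value of $D$ for *linear* functions. The $l_1$-ball here plays the role of approximate sparsity.

The second design is normal, but it does not restrict the exposure to unobserved shocks.

**Assumption 4.** The vector $(x,z)$ is jointly normal with zero mean and $\operatorname{var}(x_k)\le1$ for all $k$. For some $\rho\in(0,1]$ and $\delta\in[0,1)$,

$$\operatorname{var}\big(\mathbb E[b'x|z]\big)\ge\rho^2\operatorname{var}(b'x)-\delta^2\|b\|_1^2\qquad\text{for all }b\in\mathbb R^K.\tag{2}$$

**Remark 5.** Inequality (2) concerns only the linear first stage. It is a uniform version of the compatibility condition in Shi (2016). With orthonormal instruments, it bounds his constant by $\phi_1^2(S)\ge\rho^2\lambda_{\min}(\operatorname{var}x)-16\delta^2|S|$. It holds with $\delta^2=1/(s-1)$ if every combination of $s\ge2$ prices has a first-stage $R^2$ of at least $\rho^2$, by the transfer principle of Oliveira (2016). The slack $\delta$ is what permits $L<K$.

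### 3.2. Regularity Conditions

The next condition accompanies Assumption 3.

**Assumption 6.** (a) $z$ has finite second moments and support $\mathbb R^L$. (b) Each $u_j$ is distributed as a $\kappa$-Lipschitz function of a standard normal variable. (c) $|\mathbb Ee^{\mathrm itu_j}|\ge\chi(t)$ for all $j$ and $t$, where $\chi$ is positive and continuous.

For estimation under Assumption 4, write $\mathbb E[x_k|z]=\pi_k'z$.

**Assumption 7.** (a) $\operatorname{var}(z_l)\le1$ for all $l$, and $\max_k\|\pi_k\|_1\le R$ for some $R\ge1$. (b) $|\mathbb Ey|\le1$ and $\mathbb E\epsilon^4\le1$.

**Remark 8.** Assumptions 6(a) and 6(c) are the familiar conditions for deconvolution, and 6(b) is a light-tail condition. Normal shocks qualify. So do standardized shocks with the skewed density $2(1-s)$ on $[0,1]$. In Assumption 7, one may take $R=\sqrt L$ for orthonormal instruments, so the first stage need not be sparse.

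### 3.3. Main Results

Our first result says that the linear problem decides the nonparametric one.

**Theorem 9.** *Suppose Assumptions 3 and 6 hold. There is a nondecreasing function $\omega$, depending only on $(\kappa,\chi)$, such that $\omega(t)\to0$ as $t\downarrow0$ and*

$$D_0/\kappa\ \le\ D\ \le\ \omega(D_0).$$

*Moreover, $\mathbb E[f(x)^2|z]\le\omega(D_0)^2$ almost surely for every $f\in\mathcal G$ with $Tf=0$.*

The function $\omega$ does not depend on $K$, on $L$, on the number of shocks or on the law of $z$. Along any sequence of such models, $D\to0$ if and only if $D_0\to0$. We can therefore count instruments as in a linear problem.

**Corollary 10.** *Let Assumptions 3 and 6 hold with fixed $(\kappa,\chi)$, and let $K\to\infty$.*

*(a) Suppose the columns of $\Pi$ are drawn independently from $N(0,s\Lambda\Lambda')$ for some $s>0$ and then held fixed. If $L/\log K\to\infty$, then $D\to0$ in probability over this draw.*

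*(b) Suppose $\Lambda=I_K$. For any choice of $\Pi$, $D\to0$ requires $L/\log K\to\infty$.*

**Remark 11.** The economic restriction is essential. Let $F$ and $\Lambda$ be identities and $L<K$. There is then a $b$ with $\|b\|_2=1$ and $\Pi'b=0$, so a bound on the Euclidean norm of the elasticity vector would leave an identified set of radius at least one.

The proof of Theorem 9 has three steps. By duality, a small $D_0$ means that the instruments can imitate a shift in any few shocks, disturbing every other price only slightly. The elasticity bound makes that disturbance harmless. It also implies that only boundedly many shocks matter, and these can be deconvolved.

The normal design admits an exact comparison. For a square-integrable $f(x)$, let $f_{\le j}$ be its projection on the polynomials in $x$ of degree at most $j$, and let $f_j:=f_{\le j}-f_{\le j-1}$, with $f_{\le-1}=0$.

**Theorem 12.** *(a) If $(x,z)$ and $(x,\tilde z)$ are both zero-mean normal vectors, then*

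$$\sup_{f\in\mathcal G}\Big\{\|\mathbb E[f(x)|\tilde z]\|^2-\|\mathbb E[f(x)|z]\|^2\Big\}=\max_{\|b\|_1\le1}\Big\{\operatorname{var}\mathbb E[b'x|\tilde z]-\operatorname{var}\mathbb E[b'x|z]\Big\}.$$

*(b) Under Assumption 4, every $f\in\mathcal G$ satisfies*

$$\sum_{j\ge0}\rho^{2j}\|f_j\|^2\le\|Tf\|^2+\delta^2.\tag{3}$$

*If the right-hand side equals $t<1$, then $\|f\|^2\le4\log(e/\rho)/\log(1/t)$. In particular,*

$$D^2\le\frac{2\log(e/\rho)}{\log(1/\delta)}.$$

Throughout, $1/\log(1/0)$ is read as zero.

**Remark 13.** The left-hand side of (3) is the value that $\|Tf\|^2$ would take if each price had its own instrument, $\tilde z=\rho x+\sqrt{1-\rho^2}\,x^*$, with $x^*$ an independent copy of $x$. The available instruments are as informative as these $K$ ideal ones, up to $\delta^2$. The best linear approximation of $g$, whose slopes are the average elasticities, is identified up to $2\delta/\rho$.

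We turn to estimation. Let $\ell:=\log(K+L+1)$.

**Theorem 14.** *There are universal constants $c,C>0$ with the following property. Suppose Assumptions 1, 4 and 7 hold, and the degree $d\ge1$ satisfies*

$$d^2\log(2\ell)+d\log(2R)\le c\log n.\tag{4}$$

*Then, with probability at least $1-3n^{-1/12}$,*

$$\|(\widehat g-g)_{\le j}\|\le C(4/\rho)^j\,(\delta+2^{-d})\quad\text{for all }j\ge0,\tag{5}$$

$$\|\widehat g-g\|^2\le C\log(e/\rho)\left\{\frac1d+\frac1{\log(1/\delta)}\right\}.\tag{6}$$

The norms in (5) and (6) integrate over a new draw of $x$. The estimator uses neither $\rho$ nor $\delta$. If $R$ and $1/\rho$ are bounded and $\delta\to0$, it can be consistent whenever $\log\ell=o(\log n)$, so $K$ and $L$ may both exceed $n$. The next result covers the opposite case of scarce instruments.

**Corollary 15.** *Let $x=\Pi z+v$, where $z\sim N(0,I_L)$ and $v\sim N(0,\Omega)$ are independent and $\Omega$ is any covariance matrix with diagonal entries at most $1/4$. Let the columns of $\Pi$ be drawn independently from $N(0,\Omega/L)$ and then held fixed. Suppose Assumptions 1 and 7(b) hold, $K\ge2$, $L/\log K\to\infty$ and $\log L=o(\log n)$. With $d=\lfloor c'\sqrt{\log n/\log L}\rfloor$ for a small universal $c'>0$,*

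$$\|\widehat g-g\|^2=O_p\left(\frac1{\log(L/\log K)}+\sqrt{\frac{\log L}{\log n}}\right)=o_p(1).$$

For instance, $(\log n)^2$ instruments suffice for $K=n^a$ endogenous prices, for any fixed $a>0$.

## 4. EXAMPLES

### 4.1. Example 1

Assumption 1 has a scalar additive error. Theorem 9 nevertheless covers systems in which all $K$ demand shocks enter every demand function nonlinearly, through an index of the kind used by Berry and Haile (2014).

Let $p$ be prices and $\xi$ demand shocks, and let log quantities be $x=F(\xi-p)$. Suppose the unknown $F$ is continuously differentiable with a dominant diagonal:

$$\partial_kF_k-\sum_{l\ne k}|\partial_lF_k|\ge1/\kappa,\qquad\sum_l|\partial_lF_k|\le\kappa .$$

Then Assumption 3(c) holds. For its lower bound, examine $F_k(s)-F_k(s')$ at a coordinate where $|s_k-s_k'|$ is largest. Inverting demand gives

$$p_k/\kappa=-F_k^{-1}(x)/\kappa+\xi_k/\kappa .$$

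Suppose $\xi$ is linear in $u$ and $p$ is linear in $(z,u)$, so that $\xi-p=\Pi z+\Lambda u$. The display then satisfies Assumption 1, with the $K$ quantities as regressors. Under the remaining conditions of Corollary 10(a), the identified sets of all $K$ inverse demand functions shrink uniformly to points as $L/\log K\to\infty$.

### 4.2. Example 2

The logarithm in Theorem 12 is a real cost of dropping linearity. Let $z$ and $u$ be independent standard normal scalars. For $\delta\in(0,1/2]$, set

$$x_1=(z+u)/\sqrt2,\qquad x_2=\delta z/\sqrt2 .$$

**Proposition 16.** *This design satisfies Assumptions 3 and 6 with $D_0\le\delta$, and Assumption 4 with $\rho^2=1/3$. Yet $D^2\ge1/\{64\log(1/\delta)\}$.*

*Proof.* Put $s=(b_1+\delta b_2)/\sqrt2$. Then $\operatorname{var}\mathbb E[b'x|z]=s^2$ and $\operatorname{var}(b'x)=s^2+b_1^2/2\le3s^2+\delta^2b_2^2$. This gives (2) and $D_0\le\delta$.

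Let $a^2=4\log(1/\delta)$ and

$$f(x)=\frac{\cos(ax_1)-\delta\cos(ax_2/\delta)}{2a}.$$

Both partial derivatives are at most $1/2$ in absolute value, so $f\in\mathcal G$. Since $\mathbb E[\cos(ax_1)|z]=\delta\cos(az/\sqrt2)$, we have $Tf=0$. Finally, $\|f\|^2\ge(1/2-\delta^2)/(4a^2)\ge1/(16a^2)$. ∎

The models $(g,\epsilon)=(f,-f)$ and $(-f,f)$ generate the same data, and both satisfy Assumption 7. Hence, at fixed $\rho^2\le1/3$, no estimator can improve the order of the term $1/\log(1/\delta)$ in (6).

## 5. CONCLUSION

A bound on total elasticity allows linear measures of instrument relevance to govern a nonparametric structural equation. In the designs studied here, the order condition $L\ge K$ can then be replaced by $L/\log K\to\infty$.

Some questions remain. Our estimation theory requires normality, whereas Theorem 9 does not. We have not shown that the sampling term $1/d$ in (6) is optimal. Confidence sets and the finite-sample behavior of (1) also remain to be studied.

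## APPENDIX: PROOFS

The letter $C$ denotes constants that may change from line to line. They are universal, except in Section A.2, where they may depend on $(\kappa,\chi)$.

### A.1. Probabilistic Tools

Let $\zeta$ be a standard normal vector, and let $f=\sum_jf_j$ be the Hermite expansion of a Lipschitz or polynomial function of $\zeta$. We use the following facts; see Janson (1997) for the first two.

**(G1)** We have $\mathbb E\|\nabla f\|_2^2=\sum_jj\|f_j\|^2$ and $\nabla(f_{\le d})=(\nabla f)_{\le d-1}$. Hence $\|f-f_{\le d}\|^2\le\mathbb E\|\nabla f\|_2^2/(d+1)$. For an orthogonal projection $P$,

$$\|f-\mathbb E[f|P\zeta]\|^2\le\mathbb E\|(I-P)\nabla f\|_2^2 .$$

**(G2)** Hypercontractivity and duality give, for any measurable $h$ with $|h|\le1$ and any $q\ge2$,

$$\|h_{\le j}\|\le(q-1)^{j/2}(\mathbb E|h|)^{1-1/q}.$$

**(G3)** For symmetric $0\preceq\Theta\preceq I$, let $\Phi_f(\Theta):=\mathbb Ef(\zeta)f(\zeta^*)$, where $\zeta,\zeta^*$ are jointly normal, each standard, with cross-covariance $\Theta$. Then $\Phi_f(r^2I)=\sum_jr^{2j}\|f_j\|^2$. For $\Theta_t=(1-t)\Theta_0+t\Theta_1$,

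$$\Phi_f(\Theta_1)-\Phi_f(\Theta_0)=\int_0^1\mathbb E\big[\mu_t'(\Theta_1-\Theta_0)\mu_t\big]dt,\tag{7}$$

where

$$\mu_t:=\mathbb E\big[\nabla f\big(\Theta_t^{1/2}\xi+(I-\Theta_t)^{1/2}\xi^*\big)\,\big|\,\xi\big]$$

and $\xi,\xi^*$ are independent standard normal vectors. For polynomials this is the Gaussian interpolation formula, because $\zeta$ and $\zeta^*$ can be taken conditionally i.i.d. given $\xi$. It extends to Lipschitz $f$ by applying it to $f_{\le d}$ and letting $d\to\infty$.

We also use two maximal inequalities. Let $\mathbb E_n$ denote the sample mean.

**(M1)** For i.i.d. vectors $W_i\in\mathbb R^N$, symmetrization gives

$$\mathbb E\|\mathbb E_nW-\mathbb EW\|_\infty\le C\{n^{-1}\log(2N)\,\mathbb E\|W\|_\infty^2\}^{1/2}.$$

**(M2)** (Maurer, 2016.) Suppose real functions $\psi_i$ and vector functions $\varphi_i$ on a countable set satisfy $|\psi_i(\beta)-\psi_i(\beta')|\le\|\varphi_i(\beta)-\varphi_i(\beta')\|_2$. Then, with independent random signs,

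$$\mathbb E\sup_\beta\sum_i\sigma_i\psi_i(\beta)\le\sqrt2\,\mathbb E\sup_\beta\sum_{i,k}\sigma_{ik}\varphi_{ik}(\beta).$$

The next lemma is the Friedgut–Austin approximation for normal variables.

**Lemma 17.** *Let $f(\zeta)$ be 1-Lipschitz in the sup-norm and let $d\ge1$. There is a set $J$ of at most $N_d:=d^29^d$ coordinates with $\|f-\mathbb E[f|\zeta_J]\|^2\le2/d$.*

*Proof.* We have $\|\nabla f\|_1\le1$ almost everywhere. Let $J=\{j:\mathbb E|\partial_jf|\ge1/N_d\}$, so that $|J|\le N_d$. Split the Hermite expansion at degree $d$. By (G1), and (G2) with $q=4$,

$$\|f-\mathbb E[f|\zeta_J]\|^2\le\frac1{d+1}+\sum_{j\notin J}\|(\partial_jf)_{\le d-1}\|^2\le\frac1{d+1}+3^d\sum_{j\notin J}(\mathbb E|\partial_jf|)^{3/2}.$$

The last term is at most $3^dN_d^{-1/2}=1/d$. ∎

### A.2. Proof of Theorem 9

*Lower bound.* Let $b$ attain $D_0$. The function $b'F^{-1}(x)/\kappa$ is 1-Lipschitz on the range of $F$, so it extends to a member of $\mathcal G$. At the observed $x$ it equals $b'\Lambda u/\kappa$. This has conditional mean zero and norm $D_0/\kappa$.

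*Upper bound.* Take $f\in\mathcal G$ with $Tf=0$.

*Step 1: imitating the shocks.* The function $m(s):=\mathbb Ef(F(s+\Lambda u))$ is $\kappa$-Lipschitz in the sup-norm, and $m(\Pi z)=0$ almost surely. By continuity and full support, $m$ vanishes on the range of $\Pi$. By duality, for every vector $t$,

$$\min_{c\in\mathbb R^L}\|\Lambda t-\Pi c\|_\infty=\max\{b'\Lambda t:\|b\|_1\le1,\ \Pi'b=0\}\le D_0\|t\|_2 .$$

Fix $z_0$ and let $H(u):=f(F(\Pi z_0+\Lambda u))$. It follows that

$$|\mathbb EH(u+t)|=|m(\Pi z_0+\Lambda t)|\le\kappa D_0\|t\|_2\qquad\text{for all }t.\tag{8}$$

*Step 2: reduction to few shocks.* The function $H$ is $\kappa^2$-Lipschitz in the sup-norm. By Assumption 6(b), $H(u)$ can be written as a $\kappa^3$-Lipschitz function of a standard normal vector, with one coordinate for each shock. Fix $d\ge1$. Lemma 17 gives a set $J$ with $|J|\le N_d$ and

$$\|H(u)-H_J(u_J)\|\le C/\sqrt d,\qquad H_J(s):=\mathbb EH(s,u_{J^c}).\tag{9}$$

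The function $H_J$ is again $\kappa^2$-Lipschitz. Let $\nu_j$ be the law of $-u_j$, and let $\nu=\bigotimes_{j\in J}\nu_j$. Independence and (8), applied to $t$ supported on $J$, give

$$|(H_J*\nu)(t)|\le\kappa D_0\|t\|_2\qquad\text{for all }t\in\mathbb R^J.\tag{10}$$

*Step 3: deconvolution.* Fix a Schwartz probability density $\phi$ whose Fourier transform $\hat\phi$ is supported in $[-1,1]$. Put $\sigma=1/(dN_d)$ and $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$. Let $k_j$ have Fourier transform $\hat\phi(\sigma\,\cdot)/\hat\nu_j$, so that $k_j*\nu_j=\phi_\sigma$.

On $[-1/\sigma,1/\sigma]$, Assumption 6(c) bounds $|\hat\nu_j|$ from below. Assumption 6(b) bounds its first three derivatives. Hence $(1+|t|^3)|k_j(t)|\le C_d$ and $\int(1+|t|)|k_j(t)|dt\le C_d$, where $C_d$ depends only on $(d,\kappa,\chi)$.

Since $H_J$ grows at most linearly, Fubini's theorem gives

$$H_J*\phi_\sigma^{\otimes J}=(H_J*\nu)*\bigotimes_{j\in J}k_j .$$

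The left-hand side differs from $H_J$ by at most $C\sigma|J|\le C/d$. By (10), the right-hand side at $s$ is at most $C_dD_0(1+\|s\|_2)$ in absolute value, after enlarging $C_d$. As $\mathbb E\|u_J\|_2^2\le N_d$, combining these bounds with (9) yields

$$\|H(u)\|\le C/\sqrt d+C_dD_0 .$$

This holds for every $z_0$ and every $d$. Take $\omega(t):=\inf_{d\ge1}\{C/\sqrt d+C_dt\}$. ∎

### A.3. Proof of Theorem 12

Here and in Section A.4, write $x_k=a_k'\zeta$, where $\zeta$ is a standard normal vector obtained by whitening $x$. Let

$$\mathcal A:=\Big\{\sum_kb_ka_k:\|b\|_1\le1\Big\}.$$

We regard functions of $x$ as functions of $\zeta$, and $\nabla_\zeta$ denotes the gradient in $\zeta$. For $f\in\mathcal G$, the derivative in a direction $v$ is at most $\max_k|a_k'v|$, which is the support function of $\mathcal A$. Hence $\nabla_\zeta f\in\mathcal A$ almost everywhere.

Let $\Theta:=\operatorname{var}\mathbb E[\zeta|z]$. Two conditionally independent copies of $\zeta$ given $z$ have cross-covariance $\Theta$, so $\|Tf\|^2=\Phi_f(\Theta)$. If $\mu=\sum_kb_ka_k$, then $\mu'\Theta\mu=\operatorname{var}\mathbb E[b'x|z]$ and $\|\mu\|_2^2=\operatorname{var}(b'x)$.

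*Part (a).* Define $\tilde\Theta$ from $\tilde z$ in the same way, and apply (7) with $\Theta_0=\Theta$ and $\Theta_1=\tilde\Theta$. Each $\mu_t$ is an average of points in the convex set $\mathcal A$. Therefore

$$\Phi_f(\tilde\Theta)-\Phi_f(\Theta)\le\max_{\mu\in\mathcal A}\mu'(\tilde\Theta-\Theta)\mu .$$

This maximum is the right-hand side in part (a). Linear functions attain it.

*Part (b).* The instrument $\tilde z$ of Remark 13 has $\tilde\Theta=\rho^2I$. Part (a) and (2) give (3). Since $\|a_k\|_2\le1$, (G1) and (3) imply that for every integer $j\ge0$,

$$\|f\|^2\le\rho^{-2j}t+\frac1{j+1}.$$

If $t=0$, let $j\to\infty$. Otherwise take $j=\lfloor\log(1/t)/\{2\log(e/\rho)\}\rfloor$. Then $\rho^{-2j}t\le e^{-2j}\le1/(j+1)$, and the bound follows. ∎

### A.4. Proof of Theorem 14

We need two lemmas. The first derives approximate sparsity of the sieve coefficients.

**Lemma 18.** *Let $x$ be zero-mean normal with variances at most one. Let $g\in\mathcal G$ satisfy $|\mathbb Eg|\le1$, and let $\eta\in(0,1]$. There is a polynomial $P^*=P_{\beta^*}$ of degree at most $d$ with*

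$$\|g_{\le d}-P^*\|\le\eta,\qquad\mathbb E\|\nabla_\zeta P^*\|_2^2\le1,\qquad\|\beta^*\|_1\le2\,(3e^2\ell^{d-1}/\eta^2)^d .$$

*Proof.* Write $\nabla_\zeta g=\sum_kb_k(\zeta)a_k$ with measurable $b_k$ and $\sum_k|b_k|\le1$. Put $w_k=(b_k)_{\le d-1}$, so that $\nabla_\zeta g_{\le d}=\sum_kw_ka_k$. By (G2) with $q=1+\ell$ and Hölder's inequality,

$$\sum_k\|w_k\|\le\ell^{(d-1)/2}K^{1/q}\le e\,\ell^{(d-1)/2}=:A .$$

Discard the zero $w_k$. Set $\lambda_k=\|w_k\|/A$ and $\theta=\eta^2/A^2$. Let $P$ project onto the eigenvectors of $\sum_k\lambda_ka_ka_k'$ with eigenvalues at least $\theta$. This matrix has trace at most one, so $P$ has rank at most $1/\theta$.

For a unit vector $v$ with $Pv=0$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_kw_ka_k'v\Big)^2\le\theta\sum_kw_k^2/\lambda_k .$$

Hence $\mathbb E\|(I-P)\nabla_\zeta g_{\le d}\|_2^2\le\theta A^2=\eta^2$. Set $P^*:=\mathbb E[g_{\le d}|P\zeta]$. The first claim follows from (G1). The second holds because, in the eigenbasis, $P^*$ retains a subset of the Hermite coefficients of $g$.

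A retained unit eigenvector $v$ with eigenvalue $\lambda\ge\theta$ satisfies

$$v'\zeta=\lambda^{-1}\sum_k\lambda_k(a_k'v)\,x_k .$$

By the Cauchy–Schwarz inequality, these coefficients have $l_1$-norm at most $\lambda^{-1/2}\le\theta^{-1/2}$. The polynomial $P^*$ has at most $(2/\theta)^d$ orthonormal Hermite terms in the variables $v'\zeta$, and $\|P^*\|\le\sqrt2$.

The absolute coefficients of the $j$th monic Hermite polynomial sum to $I_j$, where $I_0=I_1=1$ and $I_{j+1}=I_j+jI_{j-1}$. Induction gives $I_j\le2^j\sqrt{j!}$. Thus

$$\|\beta^*\|_1\le\sqrt2\,(2/\theta)^{d/2}\,2^d\,\theta^{-d/2}\le2(3/\theta)^d.\qquad∎$$

The second lemma extends (3) to polynomials that obey the elasticity bound only approximately. Let $Uh(\zeta):=\mathbb E[h((\zeta+\sqrt3\,\xi)/2)\,|\,\zeta]$, with $\xi$ an independent standard normal vector. The operator $U$ multiplies the component of degree $j$ by $2^{-j}$.

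**Lemma 19.** *Under Assumption 4, let $f$ be a polynomial with $\mathbb E\operatorname{dist}^2(U\nabla_\zeta f,2\mathcal A)\le s^2$. Then*

$$\sum_j(\rho/4)^{2j}\|f_j\|^2\le\|Tf\|^2+\delta^2+s^2 .$$

*Proof.* Apply (7) with $\Theta_0=\rho^2I/16$ and $\Theta_1=\Theta/4$. Since $\Theta_t\preceq I/4$, the vector

$$\zeta^\circ=(4\Theta_t)^{1/2}\xi+(I-4\Theta_t)^{1/2}\xi^*$$

is standard normal. Comparing conditional covariances shows that $\mu_t=\mathbb E[U\nabla_\zeta f(\zeta^\circ)|\xi]$. By convexity, $\mu_t=v+r$ with $v\in2\mathcal A$ and $\mathbb E\|r\|_2^2\le s^2$.

By (2), $v'\Theta v\ge\rho^2\|v\|_2^2-4\delta^2$. Therefore

$$\mu_t'\Theta\mu_t\ge\tfrac12v'\Theta v-\|r\|_2^2\ge\tfrac{\rho^2}4\|\mu_t\|_2^2-2\delta^2-\tfrac32\|r\|_2^2 .$$

It follows that $\Phi_f(\Theta/4)\ge\Phi_f(\rho^2I/16)-\delta^2-s^2$. A second use of (7) gives $\Phi_f(\Theta/4)\le\Phi_f(\Theta)=\|Tf\|^2$. ∎

We now prove the theorem. Let $\Gamma$ denote factors of the form $(Cd\ell R)^{Cd}$. If $c$ in (4) is small enough, every $\Gamma$ below is at most $n^{1/48}$, and $(C\ell)^{d^2}\le B$. Put $\tau=n^{-1/3}$ and $M=\max\{1,\|x\|_\infty,\|z\|_\infty\}$. Normal tails give $(\mathbb EM^q)^{1/q}\le C\sqrt{q\ell}$ for $q\ge1$. Normal concentration and Assumption 7(b) give $\mathbb Ey^4\le C$.

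*Step 1: sample moments.* Let $W$ list all monomials in $(x,z)$ of degree at most $2d$, together with the products of $y$ and the monomials in $z$ of degree at most $d$. By (M1), $\mathbb E\|\mathbb E_nW-\mathbb EW\|_\infty\le\Gamma n^{-1/2}$. By Markov's inequality, with probability at least $1-2n^{-1/12}$,

$$\|\mathbb E_nW-\mathbb EW\|_\infty\le\tau,\qquad\mathbb E_nM^{2d}\le\Gamma n^{1/12}.\tag{12}$$

Let $Q$ be $Q_n$ with expectations in place of sample means, and let $V(\beta):=\mathbb E\|\nabla_\zeta P_\beta\|_2^2$. On (12), uniformly over $\|\beta\|_1\le B$,

$$|Q_n-Q|\le5\tau B^4=5n^{-1/6},\qquad|V_n-V|\le\Gamma\tau B^2\le1.\tag{13}$$

*Step 2: the elasticity constraint.* Let $G_\beta$ be $\widehat G_\beta$ with the average over $j$ replaced by an expectation. Then $\sum_kG_{\beta,k}a_k=U\nabla_\zeta P_\beta$. Define

$$\psi_\beta:=\operatorname{dist}^2(U\nabla_\zeta P_\beta,\mathcal A),\qquad S(\beta)^2:=\mathbb E\psi_\beta .$$

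For $\|\beta\|_1\le B$, expanding the monomials gives $\|G_\beta(x)\|_1\le\Gamma BM^d=:\bar G$. On (12), the same expansion gives $\|\widehat G_\beta(x)-G_\beta(x)\|_1\le\tau\Gamma BM^d$. Also on (12),

$$\big|\,\|v\|_{(n)}-\operatorname{var}(v'x)^{1/2}\big|\le\sqrt\tau\,\|v\|_1\qquad\text{for all }v.$$

Hence

$$|S_n(\beta)-(\mathbb E_n\psi_\beta)^{1/2}|\le\Gamma\sqrt\tau B\,(\mathbb E_nM^{2d})^{1/2}\le\Gamma n^{-1/12}.$$

Next, since $0\in\mathcal A$, we have $|\psi_\beta-\psi_{\beta'}|\le2\bar G\,\|U\nabla_\zeta(P_\beta-P_{\beta'})\|_2$. Symmetrize, and apply (M2) to $\pm\psi_\beta$ on a countable dense subset of the $l_1$-ball. The resulting process is linear in $\beta$, so its supremum is attained at one of at most $2(K+1)^d$ vertices. The sub-Gaussian maximal inequality gives

$$\mathbb E\sup_{\|\beta\|_1\le B}|\mathbb E_n\psi_\beta-\mathbb E\psi_\beta|\le C(d\ell\,\mathbb E\bar G^4/n)^{1/2}\le\Gamma n^{-5/12}.$$

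By Markov's inequality, this supremum is at most $\Gamma n^{-1/3}$ outside an event of probability $n^{-1/12}$. From now on we work on the event where this bound and (12) hold. There,

$$\sup_{\|\beta\|_1\le B}|S_n(\beta)-S(\beta)|\le\Gamma n^{-1/12}\le2^{-d}.\tag{14}$$

*Step 3: a feasible approximation.* Take $\beta^*$ from Lemma 18 with $\eta=4^{-d}$. Then $\|\beta^*\|_1\le(C\ell)^{d^2}\le B$ and $V(\beta^*)\le1$.

We have $U\nabla_\zeta g\in\mathcal A$. The gradient of $g-g_{\le d}$ has mean square at most one and contains only degrees $d$ and above. The gradient of $g_{\le d}-P^*$ has mean square at most $d\eta^2$. Hence

$$S(\beta^*)\le2^{-d}+\sqrt d\,\eta\le2^{1-d}.$$

By (13) and (14), $\beta^*$ is feasible in (1). Those bounds also give $V(\widehat\beta)\le3$ and $S(\widehat\beta)\le5\cdot2^{-d}$.

*Step 4: the reduced form.* By normality, $\mathbb E[h_\gamma(z)|x]$ is a polynomial of degree at most $d$. Thus $\mathbb E[h_\gamma y]=\mathbb E[h_\gamma g_{\le d}]$, and $Q(\beta^*)\le\eta^2$. The optimality of $\widehat\beta$ and (13) give

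$$Q(\widehat\beta)\le\eta^2+10n^{-1/6}.$$

Let $f=P^*-\widehat g$ and $h=Tf$. Substitute $x_k=\pi_k'z+v_k$, where $v$ is normal, independent of $z$, and has variances at most one. This shows that $h$ is a polynomial in $z$ of degree at most $d$, whose coefficients have $l_1$-norm at most $2B(R+\sqrt d)^d\le B^2$. So $h$ is admissible in $Q$, and

$$Q(\widehat\beta)\ge\|h\|^2+2\mathbb E[h(g_{\le d}-P^*)]\ge\|h\|^2-2\eta\|h\|.$$

Consequently $\|Tf\|\le3\eta+4n^{-1/12}\le C2^{-d}$.

*Step 5: inversion.* Lemma 19 applies to $f$ with $s=S(\beta^*)+S(\widehat\beta)\le7\cdot2^{-d}$. For every $j\ge0$ it yields

$$\|f_{\le j}\|\le C(4/\rho)^j(\delta+2^{-d}).$$

Now $\|(g-P^*)_{\le j}\|$ is at most $\eta$ for $j\le d$, and at most $1+\eta$ for $j>d$. This proves (5).

Finally, $\mathbb E\|\nabla_\zeta f\|_2^2\le(1+\sqrt3)^2\le8$, so (G1) gives $\|f-f_{\le j}\|^2\le8/(j+1)$. Choose

$$j=\left\lfloor\frac{\min\{d\log2,\ \log(1/\delta)\}}{\log(4e/\rho)}\right\rfloor .$$

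Then $\|f_{\le j}\|\le Ce^{-j}$, and hence $\|f\|^2\le C/(j+1)$. Adding $\|g-P^*\|\le\eta+(d+1)^{-1/2}$ proves (6). ∎

### A.5. Proofs of Corollaries 10 and 15

Raskutti et al. (2010, Theorem 1) prove the following. If the $L$ columns of $\Pi$ are i.i.d. $N(0,\Omega/L)$, then with probability at least $1-Ce^{-L/C}$,

$$\|\Pi'b\|_2\ge\tfrac14\|\Omega^{1/2}b\|_2-9\Big(\max_k\Omega_{kk}\,\frac{\log K}L\Big)^{1/2}\|b\|_1\qquad\text{for all }b.\tag{15}$$

*Corollary 10(a).* Rescaling $\Pi$ does not change $D_0$. Thus (15) with $\Omega=\Lambda\Lambda'$ gives $D_0\le36\kappa\sqrt{\log K/L}$. Apply Theorem 9.

*Corollary 10(b).* By Garnaev and Gluskin (1984), every subspace of $\mathbb R^K$ of codimension at most $L<K$ contains a $b$ with $\|b\|_1=1$ and

$$\|b\|_2\ge C^{-1}\min\{1,\sqrt{\log(eK/L)/L}\}.$$

If $L/\log K$ is bounded along a subsequence, then $D_0$ stays away from zero along it. By Theorem 9, so does $D$.

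*Corollary 15.* With probability tending to one, (15) holds and, by a chi-squared tail bound, every row of $\Pi$ has squared norm at most $3/4$. Then $\operatorname{var}(x_k)\le1$, and we may take $R=\sqrt L$. Moreover,

$$\operatorname{var}(b'x)=\|\Pi'b\|_2^2+\|\Omega^{1/2}b\|_2^2\le33\|\Pi'b\|_2^2+648\frac{\log K}L\|b\|_1^2 .$$

Hence (2) holds with $\rho^2=1/33$ and $\delta^2=20\log K/L$. Since $\ell\le CL$, the stated $d$ satisfies (4) for large $n$. The result follows from (6). ∎

## REFERENCES

Ackerberg, D., Benkard, C. L., Berry, S., Pakes, A. (2007). Econometric tools for analyzing market outcomes. *Handbook of Econometrics* 6:4171–4276.

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel Journal of Mathematics* 211:221–238.

Belloni, A., Hansen, C., Newey, W. (2022). High-dimensional linear models with many endogenous variables. *Journal of Econometrics* 228:4–26.

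Berry, S., Haile, P. (2014). Identification in differentiated products markets using market level data. *Econometrica* 82:1749–1797.

Berry, S., Haile, P. (2024). Nonparametric identification of differentiated products demand using micro data. *Econometrica* 92:1135–1162.

Bizeul, P., Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Borusyak, K., Chen, J., Hull, P., Lei, L. (2025). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211.

Caetano, C., Escanciano, J. C. (2021). Identifying multiple marginal effects with a single instrument. *Econometric Theory* 37:464–494.

Caner, M. (2009). Lasso-type GMM estimator. *Econometric Theory* 25:270–290.

Chernozhukov, V., Hausman, J., Newey, W. (2019). Demand analysis with many prices. NBER Working Paper 26424.

Compiani, G. (2022). Market counterfactuals and the specification of multiproduct demand: A nonparametric approach. *Quantitative Economics* 13:545–591.

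Constantine, P., Dow, E., Wang, Q. (2014). Active subspace methods in theory and practice: Applications to kriging surfaces. *SIAM Journal on Scientific Computing* 36:A1500–A1524.

D'Haultfœuille, X. (2011). On the completeness condition in nonparametric instrumental problems. *Econometric Theory* 27:460–471.

Dikkala, N., Lewis, G., Mackey, L., Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *Advances in Neural Information Processing Systems* 33.

Eskenazis, A., Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *Proceedings of the 54th ACM Symposium on Theory of Computing*.

Freyberger, J., Horowitz, J. (2015). Identification and shape restrictions in nonparametric instrumental variables estimation. *Journal of Econometrics* 189:41–53.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18:27–35.

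Garnaev, A., Gluskin, E. (1984). The widths of a Euclidean ball. *Doklady Akademii Nauk SSSR* 277:1048–1052.

Gautier, E., Rose, C. (2021). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

Gold, D., Lederer, J., Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics* 217:79–111.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*, pp. 3–17.

Monardo, J. (2026). Scalable nonparametric demand estimation in differentiated product markets. arXiv:2610.08467.

Newey, W., Powell, J. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71:1565–1578.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166:1175–1194.

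Pfister, N., Peters, J. (2022). Identifiability of sparse causal effects using instrumental variables. *Proceedings of the 38th Conference on Uncertainty in Artificial Intelligence*.

Raskutti, G., Wainwright, M., Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* 11:2241–2259.

Santos, A. (2012). Inference in nonparametric instrumental variables with partial identification. *Econometrica* 80:213–275.

Shi, Z. (2016). Estimation of sparse structural parameters with many endogenous variables. *Econometric Reviews* 35:1582–1608.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41:463–501.
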